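\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\newcommand{\deq}{\stackrel{d}{=}}

\begin{document}
\title{Wait-and-see polling: delay distributions and a comparison with adaptive waiting strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stable cyclic polling model with $N\geq 2$ stations, Poisson arrivals, exhaustive service, and general service and switchover times, in which the server waits idly for a fixed total time (a credit) at each station. Aurzada, Beck, and Scheutzow computed the load-weighted average of the mean delays in this model. We determine the whole delay distribution at every station. Under finite second moments we also obtain the individual mean delays and the credits that minimise any positively weighted sum of them.

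We then compare fixed credits with an arbitrary non-anticipating waiting strategy that has a steady state and does not observe station $i$ while the server is elsewhere. If the credits are set to the mean waiting times of that strategy, the delay at station $i$ grows, in stochastic order, by at most an independent factor $1+\mathrm{Poisson}(1)$. The resulting constant for each moment is best possible in this class; for the mean it is $2$. In particular, for every $N$ the optimal credits are within a factor $2$ of all such strategies that never observe a station from a distance. The best constant in this last statement lies between $3\sqrt{3}/4$ and $2$.
\end{abstract}

\section{Introduction and main results}
\subsection{Introduction}
This paper deals with polling models, that is, with systems of several queues (stations) that share a single server; see \cite{takagi}. The server visits the stations in cyclic order and empties each of them before it moves on. Since moving takes time, it can pay to remain for a while at an empty station and to serve whatever arrives there.

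Aurzada, Beck, and Scheutzow \cite{abs}, extending work of Pek\"oz \cite{pekoz}, analysed the following rule. Station $i$ has a wait-and-see credit $T_i\geq 0$, and the server leaves when the station is empty and the idle time accumulated during the visit has reached $T_i$. Their main theorem gives one number, the average of the mean delays weighted by the loads. This number does not show how the delay is shared among the stations, nor how likely long delays are. It also leaves open how much could be gained by a rule that reacts to the traffic. Such rules have been studied one at a time, and mostly for two stations \cite{as,bsy}.

Our contributions are
\begin{itemize}
 \item to find the distribution of the delay at each station, for all $N$ and all credits, under first moment assumptions only,
 \item to deduce, under finite second moments, the individual mean delays (whose weighted sum is the formula of \cite{abs}) and the optimal credits for all $N$ and all positive weights,
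 \item to show that the delay distribution under fixed credits yields a lower bound for \emph{every} waiting strategy that has a steady state and does not observe the station in question from a distance, with a loss that does not depend on any parameter of the system, and
 \item to prove that, for each moment of the delay, this loss cannot be reduced.
\end{itemize}

All of this rests on one observation. A message, together with the messages that arrive during its service, those that arrive during their services, and so on, is served in a sequence of visits that the waiting strategy cannot influence. A strategy only decides how many such families are started in each visit.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:related} discusses earlier work. The delay formulas are proved in Section~\ref{sec:basic} and the optimal credits are found in Section~\ref{sec:opt}. Section~\ref{sec:lower} contains the lower bound and the examples for its sharpness. Some open questions are collected in Section~\ref{sec:outlook}.

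\subsection{The model}\label{sec:model}
There are $N\geq 2$ stations. Messages of type $i$ arrive at station $i$ in a Poisson stream of rate $\lambda_i>0$, and their lengths are distributed as $B_i>0$, with finite mean $b_i$. The switchover time \emph{to} station $i$ is distributed as $R_i\geq 0$, with finite mean $r_i$. (In \cite{abs} a switchover carries the index of the station it starts from.) All arrival streams, lengths, and switchover times are independent. We put $\rho_i:=\lambda_ib_i$ and assume throughout that
$$
\rho:=\sum_{i=1}^N\rho_i<1,\qquad r:=\sum_{i=1}^N r_i>0.
$$
By \emph{finite second moments} we mean that all $b_i^{(2)}:=\E B_i^2$ and $\sigma_i^2:=\var R_i$ are finite. This is assumed only where stated, and we then write $\sigma^2:=\sum_i\sigma_i^2$. Station indices are read modulo $N$, so that $\lambda_k$, $\rho_k$, $T_k$, etc.\ are defined for all integers $k$. Congruences are modulo $N$ as well.

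The system is empty at time $0$. \emph{Stage} $k=1,2,\ldots$ consists of a switchover to station $k$ and the subsequent visit. The server is \emph{waiting} when it is at an empty station, and $F_k$ denotes its total waiting time in stage $k$. The \emph{intervisit time} $J_k$ runs from the end of stage $k-N$ (from time $0$ if $k\leq N$) to the beginning of the visit in stage $k$.

\paragraph{Strategies.} The server works, in FCFS order and without interruption, whenever its present station is non-empty, and it leaves a station only when that station is empty. A \emph{strategy} is a rule that decides when to leave. It may use independent randomisation and the entire history of the system, but not the future. We call it \emph{blind to station $i$} if the decisions taken during an absence from station $i$ do not depend on the messages that arrive at station $i$ during this absence.

The timer rules of \cite{abs,as,bsy} are blind to all stations. So is any rule for a server that sees only the station it is at, even if it remembers all past visits and switchover times.

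A strategy \emph{has a steady state} if, for every $i\in\{1,\ldots,N\}$, the limit
$$
f_i:=\lim_{m\to\infty}\frac1m\sum_{n=0}^{m-1}\E F_{i+nN}
$$
exists and is finite, and the averaged laws $\frac1m\sum_{n=0}^{m-1}\P(J_{i+nN}\in\cdot\,)$ converge weakly, together with their means, to the law of an integrable random variable $I_i$. We call $f=(f_1,\ldots,f_N)$ the \emph{mean waiting times} of the strategy.

The \emph{delay} of a message is the time from its arrival to the start of its service. The steady-state delay $D_i$ is defined by the weak limit, as $m\to\infty$, of
$$
\frac{\E\,\#\{\text{messages served in the first $m$ visits to $i$ with delay in }\cdot\,\}}{\E\,\#\{\text{messages served in the first $m$ visits to $i$}\}}.
$$
Lemma~\ref{lem:delay} shows that this limit exists for strategies that have a steady state and are blind to station $i$. If the system regenerates after a number of cycles and a time that both have finite mean, then by the renewal reward theorem there is a steady state and $D_i$ is the usual stationary delay.

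\paragraph{Fixed credits.} The wait-and-see strategy with credits $T=(T_1,\ldots,T_N)\in[0,\infty)^N$ is the strategy with $F_k=T_k$ for all $k$. We write $D_i(T)$ and $I_i(T)$ for its delays and intervisit times. The case $T=0$ is the classical exhaustive strategy. Finally, let
$$
|T|:=\sum_{i=1}^NT_i,\qquad C(T):=\frac{r+|T|}{1-\rho},\qquad \mu_i(T):=(1-\rho_i)C(T)-T_i.
$$
Here $C(T)$ is the mean cycle time, and $\mu_i(T)$ will turn out to be the mean intervisit time.

\subsection{Main results}\label{sec:main}
We first give the delay distribution and its mean, then the optimal credits, and finally the comparison with general strategies.

Let $\varphi_k(s):=\lambda_k(1-\E e^{-sB_k})$. Since $\varphi_k'\leq\rho_k<1$, the map $s\mapsto s-\varphi_k(s)$ is an increasing bijection of $[0,\infty)$; denote its inverse by $\eta_k$. For a fixed station $i$ and $s\geq 0$, set $u_k:=0$ for $k>i$, $u_i:=z_i:=s$, and, for $k=i-1,i-2,\ldots$,
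\begin{equation}\label{eq:rec}
z_k:=\eta_k(u_{k+1}+\cdots+u_{k+N-1}),\qquad u_k:=\varphi_k(z_k).
\end{equation}
Define
$$
H_i(s):=\sum_{k\leq i}u_k,\qquad G_i(s):=\prod_{k\leq i}\E e^{-z_kR_k}.
$$
Both converge geometrically fast, and neither involves the credits.

\begin{thm}\label{thm:law}
For every $T$, the wait-and-see strategy has a steady state, and for every station $i$ and all $s>0$,
$$
\E e^{-sD_i(T)}=\frac{1+sT_i-G_i(s)\,e^{sT_i-|T|H_i(s)}}{C(T)\,(s-\varphi_i(s))}.
$$
In particular, the law of $D_i(T)$ depends on the credits only through $T_i$ and $|T|$.
\end{thm}

For the means we need the linearisation of (\ref{eq:rec}). For fixed $i$, let $g_i:=1$ and
\begin{equation}\label{eq:g}
(1-\rho_k)g_k:=\mathbf{1}_{\{k>i-N\}}+\sum_{l=k+1}^{\min(k+N,i)-1}\rho_lg_l\quad(k<i),\qquad
\gamma_{ij}:=\sum_{k\leq i,\ k\equiv j}g_k^2.
\end{equation}
The numbers $\gamma_{ij}$ are finite and depend only on $\rho_1,\ldots,\rho_N$.

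\begin{thm}\label{thm:mean}
Assume finite second moments. Then
\begin{equation}\label{eq:mean}
\E D_i(T)=\frac{\lambda_ib_i^{(2)}}{2(1-\rho_i)}+\frac{v_i(T)+\mu_i(T)^2}{2(1-\rho_i)C(T)},
\end{equation}
where
$$
v_i(T):=\sum_{j=1}^N\gamma_{ij}\left(C(T)\lambda_jb_j^{(2)}+\sigma_j^2\right)-C(T)\lambda_ib_i^{(2)}.
$$
\end{thm}

\begin{rem}
For $N=2$ the series in (\ref{eq:g}) are geometric. With $\Delta:=(1-\rho)(1-\rho+2\rho_1\rho_2)$ one gets $\gamma_{11}=1+\rho_2^2/\Delta$ and $\gamma_{12}=(1-\rho_1)^2/\Delta$, and symmetrically for station $2$.
\end{rem}

\begin{rem}
Let $\bar D:=\sum_i\frac{\rho_i}{\rho}\E D_i$. The pseudo-conservation law for the exhaustive strategy \cite{bg,takagi} states that
\begin{equation}\label{eq:pcl}
\bar D(0)=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho)}+\frac{r(\rho^2-\sum_i\rho_i^2)}{2\rho(1-\rho)}+\frac{\sigma^2+r^2}{2r}.
\end{equation}
One can vary $b_j^{(2)}$ while all other parameters stay fixed. Comparing its coefficients in (\ref{eq:mean}) and (\ref{eq:pcl}) gives
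\begin{equation}\label{eq:gammasum}
\sum_{i=1}^N\frac{\rho_i\gamma_{ij}}{1-\rho_i}=\frac{\rho}{1-\rho}\qquad\text{for every }j.
\end{equation}
Therefore Theorem~\ref{thm:mean} implies
\begin{equation}\label{eq:Dbar}
\bar D(T)=\frac{\sum_i\lambda_ib_i^{(2)}}{2(1-\rho)}+\frac{\sigma^2}{2(r+|T|)}+\frac{1}{2\rho\,C(T)}\sum_{i=1}^N\frac{\rho_i\,\mu_i(T)^2}{1-\rho_i}.
\end{equation}
After expanding the squares, this is the main theorem of \cite{abs}.
\end{rem}

The credits that minimise $\bar D$ were found in \cite{abs} for $N=2$, when either the loads are equal or the switchover times are deterministic. We can now treat any $N$ and any weights $c_1,\ldots,c_N>0$. Put
$$
w_i:=\frac{c_i}{1-\rho_i},\qquad \beta:=\sum_{i,j=1}^Nw_i\gamma_{ij}\sigma_j^2,\qquad \kappa:=\sum_{i=1}^Nc_i(1-\rho_i),
$$
and $\ell(\tau):=1-\rho-\sum_i(c_i-\tau)_+/w_i$.

\begin{thm}\label{thm:opt}
Assume finite second moments. The piecewise quadratic equation
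\begin{equation}\label{eq:tau}
2(1-\rho)\tau+\sum_{i=1}^N\frac{(c_i-\tau)_+^2}{w_i}+\frac{\beta}{r^2}\,\ell(\tau)^2=\kappa
\end{equation}
has exactly one solution $\tau^*$ with $\ell(\tau^*)>0$. The unique minimiser of $\sum_ic_i\E D_i(T)$ over $[0,\infty)^N$ is
\begin{equation}\label{eq:Tstar}
T_i^*=\frac{r\,(c_i-\tau^*)_+}{w_i\,\ell(\tau^*)},\qquad i=1,\ldots,N.
\end{equation}
For $c_i=\rho_i$, that is, for the objective $\bar D$, we have $T^*\neq0$ if and only if
\begin{equation}\label{eq:crit}
(1-\rho)\left(2\max_i\rho_i+\rho\,\frac{\sigma^2}{r^2}\right)>\sum_{i=1}^N\rho_i(1-\rho_i).
\end{equation}
\end{thm}

Thus a station receives a credit exactly when its weight exceeds a common threshold.

We now turn to general strategies. From here on, $Q$ is a Poisson random variable with mean $1$, independent of everything else.

\begin{thm}\label{thm:lower}
Consider any strategy that has a steady state, with mean waiting times $f$, and is blind to station $i$. Let $D_i$ be its delay at station $i$, and let $D_i(f)$ be the delay under the fixed credits $T=f$. Then
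\begin{equation}\label{eq:st}
\P(D_i(f)>t)\leq\P\big((1+Q)D_i>t\big)\qquad\text{for all }t\geq0.
\end{equation}
In particular,
\begin{equation}\label{eq:mom}
\E D_i(f)^p\leq\E(1+Q)^p\cdot\E D_i^p\qquad\text{for all }p>0.
\end{equation}
Under finite second moments we also have
\begin{equation}\label{eq:max}
\E D_i\geq\frac{\lambda_ib_i^{(2)}}{2(1-\rho_i)}+\frac{\max\{v_i(f),\,\mu_i(f)^2\}}{2(1-\rho_i)C(f)}.
\end{equation}
\end{thm}

For $p=1,2,3$ the constant in (\ref{eq:mom}) equals $2$, $5$, $15$. Inequality (\ref{eq:max}) says that the exact formula (\ref{eq:mean}) becomes a lower bound for all these strategies once a sum is replaced by a maximum. If the strategy is blind to all stations, then the single vector $T=f$ gives (\ref{eq:st}) at all stations simultaneously.

\begin{thm}\label{thm:sharp}
There is a family of two-station models with deterministic message lengths and switchover times, each with a strategy that has a steady state and is blind to station $1$, along which
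$$
\frac{\E D_1(f)^p}{\E D_1^p}\to\E(1+Q)^p\qquad\text{for every }p>0.
$$
\end{thm}

The strategies in Theorem~\ref{thm:sharp} do observe station $2$. They also show that blindness cannot be dropped from Theorem~\ref{thm:lower}; see Remark~\ref{rem:blind}. For strategies that are blind to all stations we obtain the following.

\begin{cor}\label{cor:two}
Assume finite second moments, let $c_1,\ldots,c_N>0$, and let $T^*$ be given by (\ref{eq:Tstar}). Every strategy that has a steady state and is blind to all stations satisfies
$$
\sum_{i=1}^Nc_i\,\E D_i(T^*)\leq2\sum_{i=1}^Nc_i\,\E D_i.
$$
No constant below $3\sqrt3/4\approx1.299$ can replace $2$ for all models, even if $c_i=\rho_i$.
\end{cor}

\subsection{Related work}\label{sec:related}
The closest papers are \cite{abs} and its sequel by Aurzada and Schwinn \cite{as}. The credit strategy goes back to Pek\"oz \cite{pekoz}, who treated symmetric systems. Boxma, Schlegel, and Yechiali \cite{bsy} found delay transforms for a different rule, with two stations and a timer at one of them. In \cite{as}, formulas for $\bar D$ are derived for three timer rules, one for general $N$ and two for $N=2$, along with criteria for the usefulness of waiting when $N=2$. Idle times during which the server may not work are studied by Cooper, Niu, and Srinivasan \cite{cns}.

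A lower bound on $\bar D$, for rules that use only the current visit, is given in \cite{abs}. According to \cite[Remark~8]{as}, it is correct for two stations with deterministic switchover times and must be modified otherwise. Even in that case it can be smaller than the bound from Corollary~\ref{cor:two} by an arbitrarily large factor (Remark~\ref{rem:old}). Lan and Olsen \cite{lo} obtained a closed-form fluid lower bound for systems with setups, which is valid for stochastic systems under local or static scheduling. The entry $\mu_i(f)^2$ in (\ref{eq:max}) is a bound of this kind, and the case $\beta=0$ of Theorem~\ref{thm:opt} is a fluid optimisation problem. We know of no earlier result that compares fixed credits with general waiting strategies up to a universal constant, in mean or in distribution.

Our tools have the following origins. The branching structure of polling models is described by Resing \cite{resing}, and the bookkeeping by families is the descendant set method of Konheim, Levy, and Srinivasan \cite{kls}. For $T=0$, representations like the one in Theorem~\ref{thm:law}, and the fact that deterministic switchover times enter only through their sum, are known from \cite{snc,bb}. Lemma~\ref{lem:delay} is a decomposition of Fuhrmann--Cooper type \cite{fc}. The Poisson multiplier comes from decoupling theory. Makarychev and Sviridenko \cite{ms}, sharpening an inequality of de la Pe\~na \cite{dlp}, showed that a sum of independent non-negative variables is dominated in convex order by $Q$ times any sum with the same marginals. Lemma~\ref{lem:poisson} is a variant of their inequality suited to stopped subordinators, and we prove it by the standard comparison of generators (cf.\ \cite{br}). What we add is a representation of the intervisit times that holds for all waiting strategies at once, and its use to turn such an inequality into a stochastic ordering of delays.

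\section{The basic relations for general strategies}\label{sec:basic}
In this section we represent intervisit times and delays under a general strategy, and then specialise to fixed credits to prove Theorems~\ref{thm:law} and~\ref{thm:mean}. The station $i\in\{1,\ldots,N\}$ is fixed.

\paragraph{Family trees.} The \emph{children} of a message are the messages, of any type, that arrive during its service. The \emph{tree} of a message records the types and lengths of the message and all its descendants, and the arrival time of each descendant relative to the start of its parent's service. Given the length $x$ of a message, the trees of its children form a Poisson process on $[0,x]$ with intensity $dt\otimes\Lambda$, where
$$
\Lambda:=\sum_{j=1}^N\lambda_j\cdot(\text{law of the tree of a message of type }j).
$$
The total length of a tree is a busy period of an M/G/1 queue with load $\rho<1$, so it has finite mean. A message that arrives while the server is switching or waiting is called a \emph{root}.

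We build the system from the following independent ingredients: the randomisation of the strategy and, for every stage, a switchover time and two Poisson processes on $[0,\infty)$ marked by trees, each with intensity $dt\otimes\Lambda$. The first process supplies the roots during the switchover. The second supplies the roots during the visit, and its clock runs only while the server waits. During a service, the arrivals are read off from the tree of the message being served. Whenever the source of arrivals changes, the unused part of the new source is a Poisson stream independent of the history. Hence this construction has the law of the model, whatever the strategy.

Consider the filtration generated by the second process of a stage up to clock time $t$, with entire trees as marks, and by all the other ingredients. The process is Poisson in this filtration. The total waiting time of the stage is a stopping time for it, because the strategy does not use the future.

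The server never leaves work behind. Therefore, \emph{a message of type $j$ that arrives in stage $k$ is served in the first stage $l\geq k$ with $l\equiv j$.} By induction over the generations, the stage in which any member of a tree is served is determined by the tree and by the stage in which its root arrives.

\paragraph{Intervisit times.} Let $\delta_k:=\mathbf 1_{\{k>i-N\}}$ for $k\leq i$. For a tree whose first message arrives in stage $k$, let $y_k$ be the total length of those members that are served in the stages $i-N+1,\ldots,i-1$. By periodicity this makes sense for all integers $k\leq i$. Let $\nu_k$ be the image of $\Lambda$ under $y_k$, restricted to $(0,\infty)$. Note that $\nu_i=0$.

\begin{lem}\label{lem:rep}
The numbers defined in (\ref{eq:rec}) satisfy
\begin{equation}\label{eq:z}
z_k=u_k+\cdots+u_{k+N-1}=\delta_ks+\int(1-e^{-sy})\,\nu_k(dy),\qquad k\leq i.
\end{equation}
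For every $n\geq0$ and every strategy,
\begin{equation}\label{eq:rep}
J_{i+nN}=\sum_{k=1-nN}^{i}X_k+\sum_{k=1-nN}^{i-1}Y_k(F_{k+nN}).
\end{equation}
Here the random variables $X_k\geq0$ and the processes $Y_k$ are independent and do not depend on the strategy, and their laws do not depend on $n$. We have $\E e^{-sX_k}=\E e^{-z_kR_k}$. The process $Y_k$ is a subordinator with drift $\delta_k$ and L\'evy measure $\nu_k$, in a filtration for which $F_{k+nN}$ is a stopping time.
\end{lem}

\begin{proof}
Subtract $nN$ from all stage numbers. The intervisit time then consists of the stages $i-N+1,\ldots,i-1$ (those that exist) and the switchover of stage $i$. Let $X_k$ be $\delta_k$ times the switchover time of stage $k$, plus the sum of $y_k$ over the roots of this switchover. For $k<i$, let $Y_k(t)$ be $\delta_kt$ plus the sum of $y_k$ over the points in $[0,t]$ of the second Poisson process of stage $k$. Every message belongs to the tree of exactly one root, so (\ref{eq:rep}) holds. Let $\tilde z_k$ be the right-hand side of (\ref{eq:z}). The remaining claims follow from the construction, once we show that $\tilde z_k=z_k$.

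For $l<i$, let $\tilde u_l:=\lambda_l\E(1-e^{-sy_l})$, where the expectation refers to the tree of a message of type $l$. Put $\tilde u_i:=s$ and $\tilde u_l:=0$ for $l>i$. A message arriving in stage $k$ is served in one of the stages $l=k,\ldots,k+N-1$, according to its type, and its tree contributes nothing if $l\geq i$. Moreover, $i$ is one of these $N$ indices exactly when $\delta_k=1$. Hence $\tilde z_k=\tilde u_k+\cdots+\tilde u_{k+N-1}$.

A message of length $x$ served in stage $k<i$ contributes $\delta_kx$ itself, and its children arrive in stage $k$. The contribution of its tree thus has Laplace transform $e^{-x\tilde z_k}$, which gives $\tilde u_k=\varphi_k(\tilde z_k)$. Consequently $\tilde z_k-\varphi_k(\tilde z_k)=\tilde u_{k+1}+\cdots+\tilde u_{k+N-1}$. This is the recursion (\ref{eq:rec}), so $\tilde z_k=z_k$ and $\tilde u_k=u_k$.
\end{proof}

\paragraph{A summation identity.} The next lemma explains why only the sum of the credits at the other stations matters.

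\begin{lem}\label{lem:sum}
Let $a_k\in[0,\infty)$ for $k\leq i$, let $a_k=0$ for $k>i$, and put $A_k:=a_k+\cdots+a_{k+N-1}$. Then
\begin{equation}\label{eq:sum}
\sum_{k\leq i,\ k\equiv j}A_k=\sum_{k\leq i}a_k\qquad\text{for every }j.
\end{equation}
If $a_k=e_k+\rho_kA_k$ for all $k\leq i$, with summable $e_k\geq0$, then this sum equals $\sum_ke_k/(1-\rho)$.
\end{lem}

\begin{proof}
The blocks $\{k,\ldots,k+N-1\}$ with $k\equiv j$ partition the integers, which gives (\ref{eq:sum}). For the same reason, $\sum_{k=m}^ia_k\leq\sum_ke_k+\rho\sum_{k=m}^ia_k$ for every $m\leq i$. Thus $\sum_ka_k$ is finite, and (\ref{eq:sum}) yields $\sum_ka_k=\sum_ke_k+\rho\sum_ka_k$.
\end{proof}

Regard $z_k$ and $u_k$ as functions of $s$. We have $u_i'(0)=z_i'(0)=1$ and $u_k'(0)=\rho_kz_k'(0)$ for $k<i$. By (\ref{eq:z}), the numbers $z_k'(0)$ satisfy the recursion (\ref{eq:g}), so
$$
g_k=z_k'(0)=\delta_k+\int y\,\nu_k(dy).
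$$
Lemma~\ref{lem:sum} with $a_k=u_k'(0)$, $e_i=1-\rho_i$, and $e_k=0$ for $k<i$ gives
\begin{equation}\label{eq:gsum}
\sum_{k\leq i,\ k\equiv j}g_k=\frac{1-\rho_i}{1-\rho}\qquad\text{for every }j.
\end{equation}
For these $a_k$ and $m<i$ we also have $\sum_{k\leq m}a_k\leq\rho\sum_{k\leq m+N-1}a_k$, so they decay geometrically. By concavity, $u_k\leq z_k\leq sg_k$. This proves the convergence claims made for $H_i$, $G_i$, and $\gamma_{ij}$.

\paragraph{Mean intervisit time.} By (\ref{eq:rep}) and Wald's identity,
$$
\E J_{i+nN}=\sum_{k=1-nN}^ig_kr_k+\sum_{k=1-nN}^{i-1}g_k\,\E F_{k+nN}.
$$
Suppose that the strategy has a steady state, and put $F_l:=0$ for $l\leq0$. For each $k\leq i$, the averages $\frac1m\sum_{n<m}\E F_{k+nN}$ tend to $f_k$, and they are bounded uniformly in $k$ and $m$. Dominated convergence and (\ref{eq:gsum}) give
\begin{equation}\label{eq:EI}
\E I_i=\sum_{k\leq i}g_k(r_k+f_k)-f_i=\mu_i(f).
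\end{equation}

\paragraph{From intervisit times to delays.} Let $W_i$ be the stationary delay in the M/G/1 queue formed by station $i$ alone. By the Pollaczek--Khinchine formula, $\E e^{-sW_i}=(1-\rho_i)s/(s-\varphi_i(s))$.

\begin{lem}\label{lem:delay}
If a strategy has a steady state and is blind to station $i$, then $D_i$ exists and $D_i\deq W_i+U_i$, where $U_i\geq0$ is independent of $W_i$ and
\begin{equation}\label{eq:U}
\P(U_i>t)=\frac{\E(I_i-t)_+}{(1-\rho_i)C(f)},\qquad t\geq0.
\end{equation}
In particular,
\begin{equation}\label{eq:ED}
\E D_i=\frac{\lambda_ib_i^{(2)}}{2(1-\rho_i)}+\frac{\E I_i^2}{2(1-\rho_i)C(f)}.
\end{equation}
\end{lem}

\begin{proof}
Consider a stage $k\equiv i$. Station $i$ is empty when the intervisit time $J_k$ begins. By blindness, the input to station $i$ from that moment on is independent of $J_k$. Condition on $J_k=x$, and let $V(t)$ be $x-t$ plus the work brought to station $i$ within time $t$ of that moment. The first busy period of the visit, which may be void, ends at the time $\zeta$ at which $V$ hits $0$. A message of type $i$ arriving at a time $t<\zeta$ has delay $V(t-)$. Dynkin's formula gives
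$$
1-e^{-sx}=(s-\varphi_i(s))\,\E\int_0^\zeta e^{-sV(t)}\,dt.
$$
So the expected sum of $e^{-s\cdot\text{delay}}$ over the messages of this busy period is $\lambda_i(1-e^{-sx})/(s-\varphi_i(s))$.

Each later busy period of the visit is started by a root of type $i$, whose delay is $0$. Applying the previous formula with $x$ equal to the length of this root, we see that such a busy period contributes $1+\varphi_i(s)/(s-\varphi_i(s))=s/(s-\varphi_i(s))$ on average. The contribution is a function of the tree of the root. By the compensation formula, all these busy periods together contribute $\lambda_i\E F_k$ times as much. The total for the visit is therefore
$$
\lambda_i\,\frac{1-\E e^{-sJ_k}+s\,\E F_k}{s-\varphi_i(s)}.
$$
Letting $s\downarrow0$ shows that the expected number of messages served is $\lambda_i(\E J_k+\E F_k)/(1-\rho_i)$. We sum both expressions over the first $m$ visits, divide, and let $m\to\infty$. The limit is
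\begin{equation}\label{eq:LT}
\frac{(1-\rho_i)s}{s-\varphi_i(s)}\cdot\frac{f_i+(1-\E e^{-sI_i})/s}{f_i+\E I_i}.
\end{equation}
By (\ref{eq:EI}), $f_i+\E I_i=(1-\rho_i)C(f)$. The second factor is the transform of a probability law with an atom at $0$ and density $\P(I_i>t)/((1-\rho_i)C(f))$ on $(0,\infty)$. This is the law (\ref{eq:U}), and the continuity theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
With fixed credits, (\ref{eq:rep}) shows that the $J_{i+nN}$ are distributed as increasing partial sums of
\begin{equation}\label{eq:IT}
I_i(T):=\sum_{k\leq i}X_k+\sum_{k<i}Y_k(T_k).
\end{equation}
The terms are independent, and the sum is integrable by (\ref{eq:gsum}). Hence there is a steady state. By (\ref{eq:z}) and (\ref{eq:sum}), $\sum_{k\leq i}T_kz_k=|T|H_i(s)$, and so
$$
\E e^{-sI_i(T)}=G_i(s)\exp\Big(-\sum_{k<i}T_kz_k\Big)=G_i(s)\,e^{sT_i-|T|H_i(s)}.
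$$
The strategy is blind to all stations, so we may insert this into (\ref{eq:LT}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
In view of (\ref{eq:EI}) and (\ref{eq:ED}), it suffices to show that
\begin{equation}\label{eq:var}
\var I_i(T)=v_i(T).
\end{equation}
Let $h_k:=-z_k''(0)=\int y^2\,\nu_k(dy)$, which is finite by (\ref{eq:rec}) and induction. We have $h_i=u_i''(0)=0$ and $-u_k''(0)=\lambda_kb_k^{(2)}g_k^2+\rho_kh_k$ for $k<i$. Lemma~\ref{lem:sum} with $a_k=-u_k''(0)$ gives
$$
\sum_{k\leq i,\ k\equiv j}h_k=\frac1{1-\rho}\sum_{k<i}\lambda_kb_k^{(2)}g_k^2\qquad\text{for every }j.
$$
Since $\var X_k=r_kh_k+\sigma_k^2g_k^2$ and $\var Y_k(T_k)=T_kh_k$, we obtain
$$
\var I_i(T)=C(T)\sum_{k<i}\lambda_kb_k^{(2)}g_k^2+\sum_{k\leq i}\sigma_k^2g_k^2.
$$
This equals $v_i(T)$, because $g_i=1$.
\end{proof}

\section{The optimal credits}\label{sec:opt}
Here we minimise a weighted sum of the expressions (\ref{eq:mean}). The problem is convex, and its optimality conditions reduce to one scalar equation.

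\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Write $C=C(T)$. By (\ref{eq:mean}), the objective equals a constant plus
$$
\Phi(T):=\frac{\beta+\sum_iw_i\mu_i(T)^2}{2C}=\frac{\kappa C}{2}-\sum_ic_iT_i+\frac{\beta+\sum_iw_iT_i^2}{2C}.
$$
As $C$ is positive and affine in $T$, and $(x,y)\mapsto x^2/y$ is convex for $y>0$, the function $\Phi$ is convex. Its partial derivatives are
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial T_j}=\tau-c_j+\frac{w_jT_j}{C},\quad\text{where}\quad
\tau:=\frac1{2(1-\rho)}\left(\kappa-\frac{\beta+\sum_iw_iT_i^2}{C^2}\right).
\end{equation}
A point $T$ is a minimiser if and only if every derivative is non-negative and vanishes when $T_j>0$. This is equivalent to
\begin{equation}\label{eq:kkt}
T_j/C=(c_j-\tau)_+/w_j,\qquad j=1,\ldots,N.
\end{equation}

If (\ref{eq:kkt}) holds, then $r/C=1-\rho-|T|/C=\ell(\tau)$. So $\ell(\tau)>0$, the credits have the form (\ref{eq:Tstar}), and the definition of $\tau$ becomes (\ref{eq:tau}). Conversely, let $\tau^*$ solve (\ref{eq:tau}) with $\ell(\tau^*)>0$, and define $T^*$ by (\ref{eq:Tstar}). Then $C(T^*)=r/\ell(\tau^*)$, the number $\tau$ in (\ref{eq:grad}) equals $\tau^*$, and (\ref{eq:kkt}) holds.

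It remains to show that there is exactly one such $\tau^*$. Let $\bar c:=\max_ic_i$. The function $\ell$ is continuous, strictly increasing up to $\bar c$, and equal to $1-\rho$ from there on. Also $\ell(0)=1-N<0$. Thus $\ell$ has a single zero $\tau_0$, and $0<\tau_0<\bar c$. Write the left-hand side of (\ref{eq:tau}) as $\Psi=\Psi_0+\beta\ell^2/r^2$. We have $\Psi_0(0)=\kappa$ and $\Psi_0'=2\ell$. Hence $\Psi(\tau_0)=\Psi_0(\tau_0)<\kappa$, and $\Psi$ increases strictly to infinity on $[\tau_0,\infty)$. This gives existence and uniqueness.

Finally, $T^*\neq0$ if and only if $\tau^*<\bar c$, that is, if and only if
$$
\Psi(\bar c)=2(1-\rho)\bar c+\beta(1-\rho)^2/r^2>\kappa.
$$
For $c_i=\rho_i$ we have $\beta=\rho\sigma^2/(1-\rho)$ by (\ref{eq:gammasum}), and (\ref{eq:crit}) follows.
\end{proof}

\section{The lower bound and its sharpness}\label{sec:lower}
This section proves Theorems~\ref{thm:lower} and~\ref{thm:sharp} and Corollary~\ref{cor:two}. An adaptive strategy can reduce the variability of the intervisit time by making the terms of (\ref{eq:rep}) dependent. It cannot alter the expected number of jumps of any given size, since these numbers are fixed by the mean waiting times. The following lemma limits what dependence alone can achieve.

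\begin{lem}\label{lem:poisson}
Let $X$, $Y$, and $I$ be non-negative and integrable. Assume that $Y$ is independent of $X$ and infinitely divisible with L\'evy measure $\nu$, that $\E I=\E X+\E Y$, and that
\begin{equation}\label{eq:key}
\E(I-t)_+\geq\E(X-t)_++\int(y-t)_+\,\nu(dy)\qquad\text{for all }t>0.
\end{equation}
Then $\E(X+Y-t)_+\leq\E(QI-t)_+$ for all $t\geq0$.
\end{lem}

\begin{proof}
It suffices to show $\E\psi(X+Y)\leq\E\psi(QI)$ for convex $\psi\in C^2(\mathbb R)$ with bounded first and second derivatives, since $x\mapsto(x-t)_+$ is a uniform limit of such functions. Let $X^{(1)},X^{(2)},\ldots$ and $I^{(1)},I^{(2)},\ldots$ be independent copies of $X$ and $I$, independent of $Y$, and put
$$
Z:=Y+X^{(1)}+\cdots+X^{(Q)},\qquad Z':=I^{(1)}+\cdots+I^{(Q)}.
$$

For $x,x'\geq0$, convexity gives $\psi(a+x+x')-\psi(a+x)-\psi(a+x')+\psi(a)\geq0$. So the sequence $n\mapsto\E\psi(Y+X^{(1)}+\cdots+X^{(n)})$ is convex. Since $\E Q=1$, Jensen's inequality yields $\E\psi(X+Y)\leq\E\psi(Z)$.

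The variables $Z$ and $Z'$ are infinitely divisible, and both have mean $\E I$. Their L\'evy measures on $(0,\infty)$ are $\nu+\P(X\in\cdot\,)$ and $\P(I\in\cdot\,)$. Let $S$ and $S'$ be independent subordinators with $S_1\deq Z$ and $S_1'\deq Z'$. By Taylor's formula,
$$
\psi(x+y)-\psi(x)=y\psi'(x)+\int_0^\infty\psi''(x+t)(y-t)_+\,dt\qquad(y\geq0).
$$
Hence the generator of $S$ acts by
$$
L\psi(x)=\E I\cdot\psi'(x)+\int_0^\infty\psi''(x+t)\,\pi(t)\,dt,
$$
where $\pi(t)$ is the right-hand side of (\ref{eq:key}). The generator $L'$ of $S'$ has the same form, with the left-hand side of (\ref{eq:key}) in place of $\pi(t)$. Thus $L\psi\leq L'\psi$. Both functions are bounded and continuous, because $\psi'$ is bounded and the L\'evy measures have finite first moments. By Dynkin's formula,
$$
\frac{d}{d\theta}\,\E\psi(S_{1-\theta}+S'_\theta)=\E\,(L'\psi-L\psi)(S_{1-\theta}+S'_\theta)\geq0,\qquad0<\theta<1.
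$$
This shows $\E\psi(Z)\leq\E\psi(Z')$.

Lastly, $\psi(I^{(1)}+\cdots+I^{(n)})\leq\frac1n\sum_{l=1}^n\psi(nI^{(l)})$ for $n\geq1$, which gives $\E\psi(Z')\leq\E\psi(QI)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By (\ref{eq:IT}), $I_i(f)=X+Y$ with independent $X:=\sum_{k\leq i}X_k$ and $Y:=\sum_{k<i}Y_k(f_k)$. The variable $Y$ is infinitely divisible with L\'evy measure $\nu:=\sum_{k<i}f_k\nu_k$. Let $I_i$ be the intervisit time of the given strategy. By (\ref{eq:EI}), $\E I_i=\E X+\E Y$.

We verify (\ref{eq:key}) for $I=I_i$. The function $x\mapsto(x-t)_+$ is non-decreasing and superadditive on $[0,\infty)$. Apply it to (\ref{eq:rep}), discard the drifts, and separate the individual jumps of the $Y_k$. Since $F_{k+nN}$ is a stopping time, the compensation formula gives
$$
\E(J_{i+nN}-t)_+\geq\E\Big(\sum_{k=1-nN}^iX_k-t\Big)_++\sum_{k=1-nN}^{i-1}\E F_{k+nN}\int(y-t)_+\,\nu_k(dy).
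$$
Average over $n=0,\ldots,m-1$ and let $m\to\infty$. The left-hand side tends to $\E(I_i-t)_+$, because $(x-t)_+=x-\min(x,t)$. On the right we use monotone convergence for the first term and Fatou's lemma for the second. This proves (\ref{eq:key}).

We have $\E[Q\chi(Q)]=\E\chi(1+Q)$ for every function $\chi\geq0$. Together with Lemma~\ref{lem:poisson}, this yields
$$
\E(I_i(f)-t)_+\leq\E(QI_i-t)_+=\E\Big(I_i-\frac{t}{1+Q}\Big)_+,\qquad t\geq0.
$$
Divide by $(1-\rho_i)C(f)$ and apply (\ref{eq:U}) to both strategies. We get
$$
\P(U_i(f)>t)\leq\P\big((1+Q)U_i>t\big).
$$
The summand $W_i$ in Lemma~\ref{lem:delay} has the same law for both strategies. So $D_i(f)$ is stochastically smaller than $W_i+(1+Q)U_i\leq(1+Q)(W_i+U_i)$. This proves (\ref{eq:st}), and (\ref{eq:mom}) follows.

For (\ref{eq:max}), integrate (\ref{eq:key}) over $t$ and use (\ref{eq:var}):
$$
\E I_i^2\geq\E X^2+\int y^2\,\nu(dy)\geq\var I_i(f)=v_i(f).
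$$
Also $\E I_i^2\geq(\E I_i)^2=\mu_i(f)^2$. Insert these two bounds into (\ref{eq:ED}).
\end{proof}

\paragraph{Sharpness.} We construct a strategy whose intervisit time is almost constant, while fixed credits make it at least Poisson.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $N=2$ and, for small $\varepsilon>0$,
$$
\lambda_1=1,\quad B_1=\varepsilon,\qquad\lambda_2=\varepsilon,\quad B_2=1,\qquad R_1=R_2=\varepsilon.
$$
The server never waits at station $2$. It leaves station $1$ as soon as a message arrives at station $2$ at a moment when the server is waiting. This strategy is blind to station $1$. Its waiting times at station $1$ are exponential with mean $f_1=1/\varepsilon$. With $f_2=0$ we get, as $\varepsilon\to0$,
\begin{equation}\label{eq:ex}
(1-\rho_1)C(f)\sim\frac1\varepsilon,\qquad\mu_1(f)=\frac{1+2\varepsilon(1-\varepsilon)}{1-2\varepsilon}\to1.
\end{equation}

Call two consecutive stages $2n-1,2n$ a cycle. The trees of the roots of a cycle form a forest, and these forests are independent and identically distributed. Let $K_d$, $d\geq0$, be the number of messages of type $2$ in such a forest that are served $d$ cycles later, and let $K:=\sum_dK_d$. Then $K_0\geq1$ and $\E K<\infty$. By monotone convergence the strategy has a steady state (the intervisit times of station $2$ are likewise sums of independent contributions of the preceding cycles), and
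$$
I_1\deq2\varepsilon+\sum_{d\geq0}K_d',
$$
where the $K_d'\deq K_d$ are independent. Thus $I_1\geq1$. By (\ref{eq:EI}) and (\ref{eq:ex}), $I_1\to1$ in $L^1$.

Next we show that $\E e^{I_1}$ stays bounded. Let $x_j$ be the expectation of $e^M$, where $M$ counts the members of type $2$ in the tree of a message of type $j$. Then
$$
x_1=e^{\varepsilon h},\qquad x_2=e^{1+h},\qquad\text{where }h:=(x_1-1)+\varepsilon(x_2-1).
$$
For small $\varepsilon$ we have $e^{2\varepsilon^2}-1+\varepsilon(e^{1+2\varepsilon}-1)\leq2\varepsilon$. Induction over trees truncated after finitely many generations, followed by monotone convergence, therefore gives $h\leq2\varepsilon$. The roots of a cycle are those of the two switchovers, one further root of type $2$, and the roots of type $1$ that arrive during the exponential waiting time. Hence
$$
\E e^K=e^{2\varepsilon h}\cdot x_2\cdot\frac{\varepsilon}{\varepsilon-(x_1-1)}\to e.
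$$
Since $x\mapsto e^x-1$ is superadditive on $[0,\infty)$,
$$
\E e^{I_1}\leq\exp\Big(2\varepsilon+\sum_d\E(e^{K_d}-1)\Big)\leq\exp\big(2\varepsilon+\E e^K-1\big),
$$
which is bounded. It follows that every moment of $I_1$ tends to $1$.

Fix $p>0$. By (\ref{eq:U}) and (\ref{eq:ex}),
$$
\E U_1^p=\frac{\E I_1^{p+1}}{(p+1)(1-\rho_1)C(f)}\sim\frac{\varepsilon}{p+1}.
$$
The variable $W_1$ is a sum of uniform variables on $[0,\varepsilon]$, and their number is at least $n$ with probability $\varepsilon^n$. So $\E W_1^p=O(\varepsilon^{1+p})$. Using Minkowski's inequality for $p\geq1$ and subadditivity for $p<1$, we obtain $\E D_1^p\sim\varepsilon/(p+1)$.

Under the fixed credits $f$, the number of roots of type $2$ in a visit to station $1$ is Poisson with mean $\lambda_2f_1=1$. All of them are served during the next absence from station $1$. So $I_1(f)$ is stochastically larger than $Q$, and
$$
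\E D_1(f)^p\geq\frac{\E Q^{p+1}}{(p+1)(1-\rho_1)C(f)}\sim\frac{\varepsilon}{p+1}\,\E(1+Q)^p.
$$
Together with (\ref{eq:mom}), this proves the theorem.
\end{proof}

\begin{rem}\label{rem:blind}
The strategy above is not blind to station $2$, and (\ref{eq:st}) fails there. The number of messages served per visit to station $2$ tends to $1$ in $L^1$, and a message served alone has delay $\varepsilon$. So the proportion of messages of type $2$ with delay $\varepsilon$ tends to $1$. In contrast, (\ref{eq:U}) gives $\P(D_2(f)>1)\geq1-1/\mu_2(f)\to1$.
\end{rem}

\paragraph{Strategies that are blind to all stations.} The example in the next proof extends short switchover times to a fixed level. This idea is borrowed from the update-or-wait problem \cite{sun}.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
By Theorem~\ref{thm:opt} and (\ref{eq:mom}) with $p=1$,
$$
\sum_ic_i\E D_i(T^*)\leq\sum_ic_i\E D_i(f)\leq2\sum_ic_i\E D_i.
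$$

For the second claim, let $\lambda_i=1$ and $B_i=b<1/N$ for all $i$. Let $R_1$ equal $1$ with probability $1/4$ and $0$ otherwise, and let all other switchover times vanish. Then $\sigma=\sqrt3/4$. For any credits we have $r+|T|=(1-\rho)C(T)$, and so the average of the $\mu_i(T)$ is at least $(1-1/N)C(T)$. By (\ref{eq:Dbar}) and Jensen's inequality,
$$
\bar D(T)\geq\frac{\sigma^2}{2C(T)}+\Big(1-\frac1N\Big)^2\frac{C(T)}2\geq\Big(1-\frac1N\Big)\frac{\sqrt3}4.
$$

Now let the server wait only at station $1$, for a total time $1/3$ if the preceding switchover time was $0$, and not at all otherwise. This strategy is blind to all stations. Put $R_1':=\max(R_1,1/3)$. In (\ref{eq:rep}), the contributions of different stages are independent, and for $k\equiv1$, $k<i$, the contribution has Laplace transform $\E e^{-z_kR_1'}$. So there is a steady state. Compare with the exhaustive strategy in the model where $R_1'$ replaces $R_1$. The mean cycle times agree, the laws of $I_2,\ldots,I_N$ agree, and our $I_1$ is stochastically smaller. By (\ref{eq:ED}) and (\ref{eq:pcl}), our strategy satisfies
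$$
\limsup_{b\to0}\bar D\leq\frac{\E R_1'^2}{2\,\E R_1'}=\frac13.
$$
Letting $N\to\infty$ gives the ratio $3\sqrt3/4$.
\end{proof}

\begin{rem}\label{rem:old}
Let $N=2$, let the switchover times be deterministic, and put $q:=\rho_2/\rho$. Evaluating the expression minimised in the lower bound of \cite{abs} at $f=(r/\sqrt q,0)$ shows that this bound is at most
$$
\frac{\lambda_1b_1^{(2)}+\lambda_2b_2^{(2)}}{2(1-\rho)}+\frac{r\rho_1q}{1-\rho}+r\sqrt q.
$$
On the other hand, $\mu_1(T),\mu_2(T)\geq r$ and $\mu_1(T)+\mu_2(T)=C(T)+r$, so $\mu_1(T)\mu_2(T)\geq rC(T)$. By (\ref{eq:Dbar}) and the inequality of arithmetic and geometric means, the lower bound $\frac12\min_T\bar D(T)$ of Corollary~\ref{cor:two} is at least $\frac r2\sqrt{q(1-q)/(1-\rho_1)}$. Scale the message lengths to $0$ at fixed loads, then let $q\to0$, and then $\rho_1\to1$. The ratio of the new bound to the old one tends to infinity.
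\end{rem}

\section{Open questions and outlook}\label{sec:outlook}
The constants in (\ref{eq:mom}) are optimal for strategies that are blind to the station under consideration. For strategies that are blind to all stations we have not determined the best constant in Corollary~\ref{cor:two}; we only know that it lies in $[3\sqrt3/4,\,2]$. Our example for the lower end uses only the randomness of the switchover times. It would be interesting to know whether reacting to fluctuations of the traffic as well can give a larger ratio.

By Remark~\ref{rem:blind}, fixed credits with the same mean waiting times cannot match, at a given station, a server that watches this station from a distance. One may ask for another explicitly solvable family of strategies that does. Finally, all our results assume cyclic order and exhaustive service. If the server may choose its route adaptively or leave work behind, the visits in which a family is served depend on the strategy, and Lemma~\ref{lem:rep} would have to be replaced.

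\end{document}
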